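# A short proof of asymptotic normality for extreme value index estimators under random censoring

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the theorem of Einmahl, Fils-Villetard and Guillou (2008) on extreme value index estimators adapted to random censoring. The passage from complete to censored data needs only a Riemann sum, Chebyshev's inequality and a Taylor expansion, and uses no coupling or empirical process theory. The argument also shows that the smoothness condition on the censoring probability can be replaced by a weaker assumption.

## 1. Introduction

Consider independent lifetimes $X_1,\dots,X_n$ with a common distribution function (df) $F$, whose extreme value index $\gamma_1$ is to be estimated. Under random censoring there is a second sample $Y_1,\dots,Y_n$ with df $G$, independent of the first, and the data are

$$Z_j=X_j\wedge Y_j,\qquad \delta_j=\mathbb 1_{\{X_j\le Y_j\}},\qquad j=1,\dots,n.$$

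A standard way to estimate $\gamma_1$ is to compute a classical estimator from the largest $Z_j$ and divide it by the fraction of these observations that are uncensored.

Beirlant *et al.* (2007) studied such ratios for a deterministic threshold. Einmahl *et al.* (2008), Theorem 1, obtained their asymptotic normality when the $k$ largest observations are used, for four estimators and an index of either sign. Their proof rebuilds the sample from auxiliary uniform variables and couples the $\delta_j$ with i.i.d. Bernoulli variables. The coupling error is then controlled by the weak convergence of the uniform tail quantile process and by two applications of a limit theorem from Chow and Teicher (1997).

The same coupling is used in Beirlant *et al.* (2018). Brahimi *et al.* (2015) gave a different proof for the Hill estimator alone, based on weighted approximations of empirical processes by Brownian bridges. More recent work, such as Bladt and Rodionov (2023) and Necir *et al.* (2026), develops the theory for other estimators. The original proof is the simplest earlier one known to us that covers the whole theorem.

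Our aim is to simplify that proof. The point is that the individual order statistics never have to be located. The set of the $k$ largest observations and the set of exceedances of the $(1-k/n)$-quantile are nested, so they differ in only $O_{\mathbb P}(\sqrt k)$ elements. This turns the bias due to censoring into a sum of i.i.d. terms with vanishing variance. What remains is, given the $Z_j$, a sum of independent, bounded, centered variables.

The ingredients have precedents. Conditioning on the sample and centering concomitants at their conditional means goes back to Bhattacharya (1974, 1976). Replacing a random threshold by a deterministic one is a classical device, which Stupfler (2019) used to simplify proofs for Hill-type statistics. The averaged bias condition (11) below, and the observation that the original conditions imply it, appear in Brahimi *et al.* (2015) for heavy tails. The algebraic separation of the two sources of error in (12) is that of Einmahl *et al.* (2008). Our contribution is to combine these ideas into a short proof of the full theorem.

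Section 2 contains the statement and the proof. Section 3 gives an example that is covered by the new argument but not by the original conditions.

## 2. Estimators and main results

Let $F$ and $G$ have densities $f$ and $g$ and right endpoints $\tau_F$ and $\tau_G$. Suppose that they lie in max-domains of attraction with indices $\gamma_1$ and $\gamma_2$. Write $H$ for the df of $Z_1$, $\tau_H$ for its right endpoint, $\gamma$ for its extreme value index and $H^{\leftarrow}$ for its quantile function. Set

$$p(z)=\mathbb P(\delta_1=1\mid Z_1=z)=\frac{(1-G(z))f(z)}{(1-G(z))f(z)+(1-F(z))g(z)}. \tag{1}$$

Einmahl *et al.* (2008) consider three cases:

- case 1: $\gamma_1,\gamma_2>0$;
- case 2: $\gamma_1,\gamma_2<0$ and $\tau_F=\tau_G$;
- case 3: $\gamma_1=\gamma_2=0$, $\tau_F=\tau_G=\infty$, and $p(z)$ has a positive limit $p$ as $z\to\infty$.

In cases 1 and 2, $\gamma=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$ and we put $p=\gamma_2/(\gamma_1+\gamma_2)$. In case 3, $\gamma=0$. Thus in every case

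$$0<p\le1\qquad\text{and}\qquad\gamma=p\gamma_1. \tag{2}$$

Let $Z_{1,n}\le\dots\le Z_{n,n}$ be the order statistics. Throughout, the integers $k=k_n$ satisfy $k\to\infty$ and $k/n\to0$. Put

$$M_k^{(m)}=\frac1k\sum_{j=1}^k\Big(\log\frac{Z_{n-j+1,n}}{Z_{n-k,n}}\Big)^m,\qquad UH_j=Z_{n-j,n}M_j^{(1)},$$

where $\tau_H>0$ is understood. The estimators of Hill (1975), Dekkers *et al.* (1989) and Beirlant *et al.* (1996) are, respectively,

$$\widehat\gamma^{(H)}=M_k^{(1)},\qquad \widehat\gamma^{(M)}=M_k^{(1)}+1-\frac12\Big(1-\frac{(M_k^{(1)})^2}{M_k^{(2)}}\Big)^{-1},\qquad \widehat\gamma^{(UH)}=\frac1k\sum_{j=1}^k\log\frac{UH_j}{UH_{k+1}}.$$

The fourth estimator, $\widehat\gamma^{(ML)}$, is the shape parameter solving the generalized Pareto likelihood equations for the $k$ excesses over $Z_{n-k,n}$, as in Drees *et al.* (2004). For each of the four, the estimator adapted to censoring is

$$\widehat\gamma^{(c,\cdot)}=\frac{\widehat\gamma^{(\cdot)}}{\widehat p},\qquad \widehat p=\frac1k\sum_{j\in I}\delta_j, \tag{3}$$

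where $I$ is the set of indices of the $k$ largest $Z_j$. On the event $\{\widehat p=0\}$ it may be defined arbitrarily.

We next recall the limit theorem for complete data, which defines the constants in the main result. The notation in (4) and (5) serves only to state it. Let $U_H(x)=H^{\leftarrow}(1-1/x)$ and $h_\gamma(u)=\int_1^u z^{\gamma-1}\,\mathrm dz$. Assume that, for some $\rho<0$, $A\ne0$, $\ell_+>0$ and positive functions $a(x)\sim\ell_+x^\gamma$ and $a_2(x)\sim x^\rho$,

$$\lim_{x\to\infty}\frac1{a_2(x)}\Big\{\frac{U_H(ux)-U_H(x)}{a(x)}-h_\gamma(u)\Big\}=Ah_{\gamma+\rho}(u),\qquad u>0. \tag{4}$$

For $0<\gamma\le-\rho$ put $L(x)=U_H(x)/\ell_+-x^\gamma/\gamma$, and for $0<\gamma<-\rho$ put $D=\lim_{x\to\infty}L(x)$. The rate function used by Einmahl *et al.* (2008) is

$$b(x)=\begin{cases}
\dfrac{A\rho[\rho+\gamma(1-\rho)]}{(\gamma+\rho)(1-\rho)}\,a_2(x), & \gamma>-\rho,\ \text{ or } 0<\gamma<-\rho \text{ and } D=0,\\[2mm]
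-\gamma^3x^{-\gamma}L(x)/(1+\gamma), & \gamma=-\rho,\\[1mm]
-\gamma^3Dx^{-\gamma}/(1+\gamma), & 0<\gamma<-\rho \text{ and } D\ne0,\\[1mm]
1/\log^2x, & \gamma=0,\\[1mm]
-\gamma\ell_+x^\gamma/[(1-2\gamma)\tau_H], & \rho<\gamma<0,\\[1mm]
\gamma[A(1-\gamma)-\ell_+/\tau_H]\,x^\gamma/(1-2\gamma), & \gamma=\rho,\\[1mm]
A\rho(1-\gamma)a_2(x)/(1-\gamma-\rho), & \gamma<\rho.
\end{cases} \tag{5}$$

Suppose that, for some $\alpha_1\in\mathbb R$,

$$\sqrt k\,a_2(n/k)\to\alpha_1\quad\text{for } ML,\qquad\quad \sqrt k\,b(n/k)\to\alpha_1\quad\text{for } H,\ M \text{ and } UH. \tag{6}$$

Then, provided that $\gamma>0$ for the Hill estimator and $\gamma>-\frac12$ for the *ML*-estimator,

$$T_n:=\sqrt k\,(\widehat\gamma^{(\cdot)}-\gamma)\xrightarrow{d}\mathcal N(\alpha_1b_0,\sigma^2), \tag{7}$$

where the constants $b_0$ and $\sigma^2$ are determined by the estimator and the tail of $H$. See Beirlant *et al.* (2005), Drees *et al.* (2004) and, for the Hill estimator, de Haan and Ferreira (2006), Theorem 3.2.5.

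Result (7) concerns the i.i.d. sample $Z_1,\dots,Z_n$ alone and does not involve the censoring indicators. It is quoted in the original proof as well. (For the exceptional parameter values at which $b$ vanishes identically, the second condition in (6) is empty. There (7) must be read as an assumption, both here and in the original theorem, whose constants are defined by it.)

We can now state the theorem.

**Theorem 1** (Einmahl *et al.*, 2008)**.** *Let $(F,G)$ belong to one of cases 1–3 and let (4) and (6) hold. Suppose that*

$$\frac1{\sqrt k}\sum_{j=1}^k\Big[p\Big(H^{\leftarrow}\Big(1-\frac jn\Big)\Big)-p\Big]\to\alpha_2\in\mathbb R \tag{8}$$

*and that, for every $C>0$,*

$$\sqrt k\,\omega_n(C)\to0,\qquad\text{where }\ \omega_n(C)=\sup_{\substack{1-k/n\le t<1,\ s<1\\ |t-s|\le C\sqrt k/n}}\big|p(H^{\leftarrow}(t))-p(H^{\leftarrow}(s))\big|. \tag{9}$$

*Then each of the four estimators (Hill in case 1, ML when $\gamma>-\frac12$) satisfies*

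$$\sqrt k\,(\widehat\gamma^{(c,\cdot)}-\gamma_1)\xrightarrow{d}\mathcal N\Big(\frac{\alpha_1b_0-\gamma_1\alpha_2}{p},\ \frac{\sigma^2+\gamma_1^2p(1-p)}{p^2}\Big).$$

Write

$$r(u)=p(H^{\leftarrow}(1-u))-p,\qquad 0<u<1.$$

The proof uses (8) and (9) only to obtain

$$\lim_{u\downarrow0}r(u)=0 \tag{10}$$

and

$$\frac n{\sqrt k}\int_0^{k/n}r(u)\,\mathrm du\to\alpha_2. \tag{11}$$

The left-hand side of (11) equals $\sqrt k\,[\mathbb P(\delta_1=1\mid Z_1>U_H(n/k))-p]$. The proof therefore also gives the following extension.

**Theorem 2.** *Assume (2), (10) and (11). Let $\widehat\gamma_n$ be any measurable function of $Z_1,\dots,Z_n$ such that $\sqrt k(\widehat\gamma_n-\gamma)\xrightarrow{d}T$. Then*

$$\sqrt k\,\Big(\frac{\widehat\gamma_n}{\widehat p}-\gamma_1\Big)\xrightarrow{d}\frac{T-\gamma_1(\alpha_2+N)}p,$$

*where $N\sim\mathcal N(0,p(1-p))$ is independent of $T$.*

**Proof of Theorem 1.** Let $W_j=1-H(Z_j)$. Since $H$ is continuous, the $W_j$ are i.i.d. uniform on $(0,1)$. Almost surely, $I$ is the set of indices of the $k$ smallest $W_j$, and $Z_j=H^{\leftarrow}(1-W_j)$, so that $p(Z_j)=p+r(W_j)$. Hence $\sqrt k(\widehat p-p)=B_n+S_n$, where

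$$B_n=\frac1{\sqrt k}\sum_{j\in I}r(W_j),\qquad S_n=\frac1{\sqrt k}\sum_{j\in I}\big(\delta_j-p(Z_j)\big).$$

By (2) and (3), on the event $\{\widehat p>0\}$,

$$\sqrt k\,(\widehat\gamma^{(c,\cdot)}-\gamma_1)=\frac{T_n-\gamma_1(B_n+S_n)}{\widehat p}. \tag{12}$$

*Step 1: (10) and (11) hold.* Any two points of $(0,k/n]$ are joined by $\lceil\sqrt k\rceil$ steps of length at most $\sqrt k/n$. By (8) and (9), therefore,

$$\sup_{0<u\le k/n}|r(u)|\le\Big|\frac1k\sum_{j=1}^kr(j/n)\Big|+\lceil\sqrt k\rceil\,\omega_n(1)\to0,$$

which gives (10). For $j\le k$ and $(j-1)/n<u\le j/n$ we have $|r(u)-r(j/n)|\le\omega_n(1)$. So the left-hand sides of (8) and (11) differ by at most $\sqrt k\,\omega_n(1)$, and (11) follows.

*Step 2: $B_n\to\alpha_2$ in probability.* Let $J=\{j:W_j\le k/n\}$ and

$$B_n'=\frac1{\sqrt k}\sum_{j\in J}r(W_j)=\frac1{\sqrt k}\sum_{j=1}^nr(W_j)\mathbb 1_{\{W_j\le k/n\}}.$$

The $n$ summands are i.i.d., so (11) and (10) give

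$$\mathbb EB_n'=\frac n{\sqrt k}\int_0^{k/n}r(u)\,\mathrm du\to\alpha_2,\qquad \operatorname{Var}B_n'\le\frac nk\int_0^{k/n}r(u)^2\,\mathrm du\to0.$$

By Chebyshev's inequality, $B_n'\xrightarrow{\mathbb P}\alpha_2$.

Now put $\varepsilon_n=\max_{j\in I\cup J}|r(W_j)|\le1$. The $k$th smallest of the $W_j$ has mean $k/(n+1)\to0$. Thus $\max_{j\in I\cup J}W_j\xrightarrow{\mathbb P}0$, and $\varepsilon_n\xrightarrow{\mathbb P}0$ by (10).

One of the sets $I$ and $J$ contains the other, so they differ in exactly $|\#J-k|$ elements. The binomial variable $\#J$ has mean $k$ and variance at most $k$. Consequently,

$$|B_n-B_n'|\le\varepsilon_n\,\frac{|\#J-k|}{\sqrt k}=o_{\mathbb P}(1)\,O_{\mathbb P}(1)\xrightarrow{\mathbb P}0.$$

*Step 3: $S_n$ is asymptotically normal and asymptotically independent of $T_n$.* Condition on $\mathbf Z=(Z_1,\dots,Z_n)$, which fixes $I$, $\varepsilon_n$ and $T_n$. Because the pairs $(Z_j,\delta_j)$ are independent, the variables $\xi_j=\delta_j-p(Z_j)$, $j\in I$, are conditionally independent, centered and bounded by 1. Their conditional variances $p(Z_j)(1-p(Z_j))$ lie within $\varepsilon_n$ of $v:=p(1-p)$, since $x(1-x)$ is 1-Lipschitz on $[0,1]$.

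Fix $s,t\in\mathbb R$ and take $n$ so large that $k\ge t^2$. By Taylor's formula, for $j\in I$,

$$\Big|\mathbb E\big(e^{\mathrm it\xi_j/\sqrt k}\mid\mathbf Z\big)-\Big(1-\frac{t^2v}{2k}\Big)\Big|\le\frac{t^2\varepsilon_n}{2k}+\frac{|t|^3}{6k^{3/2}}.$$

For complex numbers of modulus at most 1, we have $|\prod x_j-\prod y_j|\le\sum|x_j-y_j|$. Hence

$$\Big|\mathbb E\big(e^{\mathrm itS_n}\mid\mathbf Z\big)-\Big(1-\frac{t^2v}{2k}\Big)^k\Big|\le\frac{t^2\varepsilon_n}2+\frac{|t|^3}{6\sqrt k}\xrightarrow{\mathbb P}0.$$

By bounded convergence,

$$\mathbb Ee^{\mathrm isT_n+\mathrm itS_n}=\mathbb E\big[e^{\mathrm isT_n}\,\mathbb E(e^{\mathrm itS_n}\mid\mathbf Z)\big]=e^{-t^2v/2}\,\mathbb Ee^{\mathrm isT_n}+o(1).$$

Thus $(T_n,S_n)\xrightarrow{d}(T,N)$, where $T$ has the limit law in (7) and $N\sim\mathcal N(0,v)$ is independent of $T$.

Steps 2 and 3 also show that $\widehat p=p+(B_n+S_n)/\sqrt k\xrightarrow{\mathbb P}p>0$. By Slutsky's lemma, (12) converges in distribution to $(T-\gamma_1(\alpha_2+N))/p$, which has the stated normal law. $\square$

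**Proof of Theorem 2.** Take $T_n=\sqrt k(\widehat\gamma_n-\gamma)$ in the preceding proof and omit Step 1. The rest uses only (2), (10), (11) and the fact that $T_n$ is a function of $\mathbf Z$ that converges in distribution. $\square$

Einmahl *et al.* (2008) state that $p(z)\to p$ holds automatically in cases 1 and 2. Brahimi *et al.* (2015) pointed out that this requires further assumptions on the densities. We have not relied on that statement, since Step 1 derives (10) from the hypotheses of the theorem.

## 3. Example

The following pair of distributions satisfies the assumptions of Theorem 2 but violates (9). For $z\ge1$, let

$$q(z)=\frac12+\frac{\sin z}{4z^{1/4}},$$

and let $F$ and $G$ be the dfs on $[1,\infty)$ with hazard rates $q(z)/z$ and $(1-q(z))/z$. Both tails are asymptotic to constant multiples of $z^{-1/2}$, so $\gamma_1=\gamma_2=2$ and $p=\frac12$. By (1), $p(z)=q(z)$, and (10) holds.

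Moreover, $1-H(z)=1/z$. The Hill estimator is then distributed as the mean of $k$ independent standard exponential variables, whence $\sqrt k(\widehat\gamma^{(H)}-1)\xrightarrow{d}\mathcal N(0,1)$.

Take $k=\lfloor n^{2/3}\rfloor$. Integration by parts gives

$$\Big|\mathbb P(\delta_1=1\mid Z_1>x)-\frac12\Big|=\frac x4\Big|\int_x^\infty z^{-9/4}\sin z\,\mathrm dz\Big|\le\frac12x^{-5/4}.$$

With $x=n/k$, the left-hand side of (11) is therefore $O(n^{-1/12})$, so $\alpha_2=0$. Theorem 2 yields

$$\sqrt k\,(\widehat\gamma^{(c,H)}-2)\xrightarrow{d}\mathcal N(0,8).$$

On the other hand, all pairs $s,t\in[1-1/n,1)$ enter the supremum $\omega_n(1)$. It is thus at least the oscillation of $q$ on $[n,n+2\pi]$, and

$$\sqrt k\,\omega_n(1)\ge\tfrac12\sqrt k\,(n+2\pi)^{-1/4}\to\infty.$$
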